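# Sharp Worst-Case Approximation Thresholds for Training a Softmax Layer with Spectrum Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum control (Wang et al., 2020) trains the output embedding of a language model under a prescribed decay of its singular values. Its guarantee concerns an exact minimizer over a nonconvex set. We determine how much of this guarantee survives in the worst case when training must take polynomial time. As in the original analysis, the hidden states are fixed. Let $N$ be the vocabulary size, $d$ the embedding dimension, and OPT the best perplexity that the prior allows.

For the prior $\sigma_k\le c_1k^{-\gamma}$ with $\gamma<1$, a rescaled convex relaxation obeys the prior and reaches perplexity $(1+\varepsilon)N^{\gamma}\,\mathrm{OPT}^{1-\gamma}$. The exponent is optimal: it is NP-hard to distinguish $\mathrm{OPT}\le1+\varepsilon$ from $\mathrm{OPT}\ge N^{\gamma-\varepsilon}$. For $\gamma\ge1$ the hard gap becomes $1+\varepsilon$ versus $N^{1-\varepsilon}$. The same gap holds for the exponential prior if hidden states may be exponentially large.

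We also find the factor by which the polynomial prior must be enlarged before an efficient algorithm can match OPT. It is $1/(1-\gamma)$ for $\gamma<1$, unless P = NP. It is $(1+o(1))\log d$ for $\gamma=1$ and $d^{\gamma-1+o(1)}$ for $\gamma>1$, unless NP has quasi-polynomial-time algorithms.

## 1 Introduction

A neural language model predicts a word by applying an embedding matrix $\mathbf W$ and a softmax to a hidden state. Trained embeddings often collapse into a narrow cone, with one dominant singular value (Gao et al., 2019). Wang et al. (2020) counter this by steering the singular values of $\mathbf W$ toward a polynomially or exponentially decaying prior, and they report gains in language modeling and translation.

Their Theorem 4.1 explains the method as a trade-off. It bounds the expected loss of the constrained empirical risk minimizer by the best training loss that the prior allows, plus a generalization term. Faster decay raises the first quantity and lowers the second. However, the matrices that obey a decaying prior form a nonconvex set, and the theorem does not say whether the minimizer can be found.

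We show that efficient training adds a third term to the trade-off, and we compute its worst-case size. Uniform guessing has loss $\log N$. Under the polynomial prior with $\gamma<1$, a polynomial-time algorithm can secure a fraction $1-\gamma$ of the best possible improvement over uniform guessing. It can secure no larger fraction unless P = NP. Once $\gamma\ge1$, no positive fraction can be guaranteed. The bound of Wang et al. requires $\gamma>1/2$. Throughout that range it is NP-hard to reach perplexity $\sqrt N$, even when the prior admits perplexity close to one.

The lower bounds also cover algorithms that exceed the prior by a factor $C$. They identify the value of $C$ at which the difficulty disappears, and this value is bounded exactly when $\gamma<1$. The proofs rest on two constructions. The first is a linear system that either has a solution shaped like the prior or has only nearly flat solutions. The second expresses this system as an ordinary next-word prediction dataset, using only eight extra embedding coordinates.

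## 2 Related Work

Spectrum control was introduced for generative adversarial networks by Jiang et al. (2019) and adapted to output embeddings by Wang et al. (2020). On the statistical side, Lei et al. (2019) give bounds for norm-constrained softmax regression that depend only logarithmically on the number of classes. Our results concern the training loss, so sharper generalization bounds do not affect them.

The closest hardness results concern sparsity and rank. Sparse regression is NP-hard (Natarajan, 1995). Under a quasi-polynomial-time assumption, it stays hard when the sparsity may be exceeded by an almost polynomial factor (Foster et al., 2015). Hardt et al. (2014) and Chawin & Haviv (2025) prove hardness of matrix completion with relaxed rank and accuracy. Bhattiprolu (2026) proves almost polynomial inapproximability for the largest $\ell_2/\ell_1$ ratio in a subspace. These results do not treat decay priors or the cross-entropy loss, and we know of no earlier approximation threshold for spectrum control.

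Several of our ingredients are borrowed. The relaxation uses the norms of Fan (1951), and $1/(1-\gamma)$ is the classical constant relating a weak $\ell_p$ quasi-norm to its equivalent norm. Our polynomial-time reduction starts from Label Cover (Arora et al., 1998; Raz, 1998), and its intermediate gap resembles the balanced coloring gap of Guruswami & Lee (2018). Our quasi-polynomial reduction uses a hash tree (Merkle, 1987; Kilian, 1992), with lossless expanders in place of cryptographic hash functions. Umans (1999) and Marx (2013) used dispersers and hashing to create gaps in other minimization problems. Finally, we select pairs of words using the neighborliness of the moment curve (Gale, 1963).

## 3 Problem Setup

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The $k$-th largest singular value of $\mathbf W$ is $\sigma_k(\mathbf W)$, and the row of word $j$ is $\mathbf w_j$. For distributions, $\mathrm{TV}$ is total variation distance and $f_*\mu$ is the image of $\mu$ under $f$.

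### 3.1 The Softmax Output Layer

The input is a dataset $S=\{(\mathbf h_i,y_i)\}_{i=1}^n$ with $\mathbf h_i\in\mathbb Q^d$ and labels from a vocabulary of $N$ words. Running times are measured in $N$ and the bit length of $S$. The training loss of $\mathbf W\in\mathbb R^{N\times d}$ is

$$L_S(\mathbf W)=\frac1n\sum_{i=1}^n\Big(\log\sum_j e^{\langle\mathbf w_j,\mathbf h_i\rangle}-\langle\mathbf w_{y_i},\mathbf h_i\rangle\Big).$$

This function is convex, and $L_S(\mathbf 0)=\log N$. The perplexity is $\exp L_S(\mathbf W)$.

### 3.2 Singular Value Priors

Fix positive rationals $\gamma,c_1,c_2$. The *polynomial prior* is $s_k=c_1k^{-\gamma}$, and the *exponential prior* is $s_k=c_1\exp(-c_2k^\gamma)$. By rescaling the hidden states, we may take $c_1=1$. Define

$$\mathcal P=\{\mathbf W:\sigma_k(\mathbf W)\le s_k\text{ for all }k\},\qquad L^*=\min_{\mathbf W\in\mathcal P}L_S(\mathbf W),\qquad \mathrm{OPT}=e^{L^*}.$$

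A matrix in $C\mathcal P$ obeys the prior up to the *inflation factor* $C$. Our results are governed by

$$\Lambda_d=\max_{k\le d}\frac{s_1+\dots+s_k}{k\,s_k}.$$

## 4 Main Results

### 4.1 Ky Fan Relaxation

We replace the bounds on individual singular values by bounds on their partial sums:

$$\mathcal K=\Big\{\mathbf W:\sum_{j\le k}\sigma_j(\mathbf W)\le\sum_{j\le k}s_j\text{ for all }k\le d\Big\}.$$

The algorithm minimizes $L_S$ over this convex set and then shrinks the result. Its elementary analysis is in Appendix A.

**Theorem 4.1.** For either prior, let $C\ge1$ and $\varepsilon>0$ be rational, and put $\theta=\min\{1,C/\Lambda_d\}$. One can compute in polynomial time a matrix $\mathbf W\in C\mathcal P$ with

$$L_S(\mathbf W)\le\theta L^*+(1-\theta)\log N+\varepsilon.\tag{4.1}$$

### 4.2 Matching Lower Bounds

Our main theorem shows that this procedure is essentially optimal. Section 5 gives the construction, and Appendix C proves its correctness.

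Table 1: Inflation factors in the algorithm and in the lower bound, for formulas of size $m$.

| Row | Prior | Upper bound on $\Lambda_d$ | Hardness factor $\lambda_d$ | Reduction time |
|---|---|---|---|---|
| (a) | polynomial, $\gamma<1$ | $1/(1-\gamma)$ | $(1-\varepsilon)/(1-\gamma)$ | $m^{O(1)}$ |
| (b) | polynomial, $\gamma\ge1$ | see (c), (d) | $1/\varepsilon$ | $m^{O(1)}$ |
| (c) | polynomial, $\gamma=1$ | $1+\log d$ | $(1-\varepsilon)\log d$ | $m^{O(\log m)}$ |
| (d) | polynomial, $\gamma>1$ | $\frac{\gamma}{\gamma-1}d^{\gamma-1}$ | $d^{(1-\varepsilon)(\gamma-1)}$ | $m^{O(\log m)}$ |
| (e) | exponential | $\exp(c_2d^\gamma)$ | $\exp((1-\varepsilon)c_2d^\gamma)$ | $m^{O(1)}$ |

**Theorem 4.2.** Fix rationals $\varepsilon\in(0,1)$ and $\rho\in[0,1)$, and a row of Table 1. A deterministic reduction with the stated running time maps a 3CNF formula $\varphi$ of size $m$ to a dataset $S$ with $N\ge d\ge m$ and the following properties.

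- If $\varphi$ is satisfiable, then $L^*\le\rho\log N+\varepsilon$.
- If $\varphi$ is unsatisfiable, then for every $C\ge1$ and every $\mathbf W\in C\mathcal P$,

$$L_S(\mathbf W)\ge\Big(1-(1-\rho)\frac{C}{\lambda_d}-\varepsilon\Big)\log N.\tag{4.2}$$

The hidden states satisfy $\|\mathbf h_i\|_\infty\le\mathrm{poly}(N,1/s_d)$. This bound is polynomial in $N$ in rows (a)–(d). In row (e) it is exponential, although the bit length remains polynomial.

When $L^*=\rho\log N$ and $C\le\Lambda_d$, the right side of (4.1) equals $(1-(1-\rho)C/\Lambda_d)\log N+\varepsilon$. Thus (4.1) and (4.2) describe the same curve, with $\lambda_d$ in place of $\Lambda_d$.

### 4.3 Consequences for Spectrum Control

The case $C=1$ is the problem analyzed by Wang et al. (2020). The following corollary is proved in Appendix D.

**Corollary 4.3.** Fix $\varepsilon>0$.

1. For the polynomial prior with $\gamma<1$, a matrix in $\mathcal P$ with perplexity at most $(1+\varepsilon)N^\gamma\,\mathrm{OPT}^{1-\gamma}$ can be found in polynomial time. It is NP-hard to distinguish $\mathrm{OPT}\le1+\varepsilon$ from $\mathrm{OPT}\ge N^{\gamma-\varepsilon}$.
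2. For the polynomial prior with $\gamma\ge1$, it is NP-hard to distinguish $\mathrm{OPT}\le1+\varepsilon$ from $\mathrm{OPT}\ge N^{1-\varepsilon}$. The same holds for the exponential prior, with exponentially large hidden states.

For polynomial priors, the hardness persists under $\|\mathbf h_i\|_\infty\le1$ if $d$ may exceed $N$.

**Remark 4.4.** For the polynomial prior, the third term in the trade-off is $\min\{\gamma,1\}(\log N-L^*)$, and more data does not remove it. Take the population to be uniform on a hard dataset. A polynomial-time randomized learner that always returns a matrix in $\mathcal P$, and beats these exponents in population perplexity, would then give NP $\subseteq$ BPP.

**Remark 4.5.** If the constant $c_1$ in the polynomial prior is negotiable, the dividing line is $\gamma=1$. For $\gamma<1$, multiplying $c_1$ by $1/(1-\gamma)$ removes the optimization error. Unless P = NP, every smaller constant factor leaves a worst-case perplexity gap of $N^{\Omega(1)}$. For $\gamma\ge1$, the gap remains $N^{1-\varepsilon}$ for every constant factor. Rows (c) and (d) give the necessary growth in $d$, unless NP $\subseteq\mathrm{DTIME}(m^{O(\log m)})$.

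## 5 Hard Instances

Fix a small rational $\delta>0$. We pad $\varphi$ so that $m$ is a sufficiently large power of two, with $m$ variables and at most $m$ clauses.

### 5.1 Point Masses versus Uniform Distributions

A *marginal system* consists of finite sets $\Omega_i$, called blocks, and constraints $(i,i',f)$ with $f:\Omega_i\to\Omega_{i'}$. It also has a list of $p$ *output blocks*, in which repetition is allowed.

An *integral solution* picks elements $\omega_i\in\Omega_i$ with $f(\omega_i)=\omega_{i'}$ for every constraint. An *approximate solution* picks distributions $\mu_i$ on $\Omega_i$ with $\mathrm{TV}(f_*\mu_i,\mu_{i'})\le m^{-3}$ for every constraint. We write $\mu^{(j)}$ for the distribution on the $j$-th output block.

**Proposition 5.1.** From $\varphi$ one can construct a marginal system with $p\ge m$ output blocks, each a copy of $\mathbb Z_B$, with the following properties. If $\varphi$ is satisfiable, there is an integral solution. Otherwise, every approximate solution satisfies

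$$\frac1p\sum_{j=1}^p\mathrm{TV}\big(\mu^{(j)},\mathrm{Unif}(\mathbb Z_B)\big)\le\frac{\delta^2}{2}.\tag{5.1}$$

The construction can be carried out in either of two ways:

- (i) in polynomial time, with $B$ any prescribed constant power of two;
- (ii) in time $m^{O(\log m)}$, with $p\le B^\delta$.

The proof is in Appendix B.

### 5.2 Shaping the Spectrum

Set $r=pB$ and $d=r+8$. For $b\in[B]$, choose a rational $a_b\in[(1-2\delta)s_{bp},(1-\delta)s_{bp}]$, and let $\bar a$ be the mean of the $a_b$. Define $\mathbf x\in\mathbb R^r$ by

$$x_{j,u}=\sum_{b=1}^Ba_b\,\mu^{(j)}(u-b),\qquad j\in[p],\ u\in\mathbb Z_B.\tag{5.2}$$

When the outputs are point masses, $\mathbf x$ follows the shape of the prior. When they are uniform, $\mathbf x$ is constant.

Now treat the numbers $\mu_i(\omega)$, the entries of $\mathbf x$, and one more number $t$ as nonnegative unknowns. Impose (5.2), the equations $\sum_\omega\mu_i(\omega)=t$, and the equations $f_*\mu_i=\mu_{i'}$. Introduce unknowns for partial sums, so that each equation becomes a sum of *short equations*

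$$\alpha_1\xi_{i_1}+\alpha_2\xi_{i_2}+\alpha_3\xi_{i_3}=0,\qquad\boldsymbol\alpha\in[-1,1]^3.$$

Name the unknowns $\xi_1,\dots,\xi_M$, with $(\xi_1,\dots,\xi_r)=\mathbf x$ and $\xi_M=t$. An integral solution of the marginal system gives an exact solution $\boldsymbol\xi\in[0,1]^M$ with $t=1$.

### 5.3 The Dataset

**Words and coordinates** The vocabulary $\{0,\dots,N-1\}$ has a reference word $0$, a word $i$ for each unknown $\xi_i$, and a word for each short equation. Hence $N\ge2r\ge d$. There are $r$ *main* coordinates, three *scratch* coordinates, one *reward* coordinate and four *selector* coordinates.

Choose a rational $\beta\in[\delta s_d/(2N),\delta s_d/N]$. Table 2 gives the embedding intended for a solution $\boldsymbol\xi$. In it, word $j$ also has selector entries $\beta(u,u^2,u^3,u^4)$, where $u=j/N$.

Table 2: The intended embedding.

| Word | Main | Scratch | Reward |
|---|---|---|---|
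| $0$ | $\mathbf 0$ | $\mathbf 0$ | $0$ |
| unknown $i$ | $\xi_i\mathbf e_i$ if $i\le r$, otherwise $\mathbf 0$ | $\beta(\xi_i,\xi_i,\xi_i)$ | $\beta t$ if $i=M$, otherwise $0$ |
| short equation | $\mathbf 0$ | $\beta(\xi_{i_1},\xi_{i_2},\xi_{i_3})$ | $0$ |

**Conditions** Write $\mathbf v_j=\mathbf w_j-\mathbf w_0$. The intended embedding satisfies the following conditions.

1. For each unknown $i$, the first scratch entry of $\mathbf v_i$ is nonnegative, and the other two equal it.
2. For each short equation $e$ and each $l\le3$, the $l$-th scratch entries of $\mathbf w_e$ and $\mathbf w_{i_l}$ agree. The scratch part of $\mathbf v_e$ is orthogonal to $\boldsymbol\alpha$.
3. For $i\le r$, the first scratch entry of $\mathbf v_i$ is $\beta$ times its $i$-th main entry, and its other main entries vanish.
4. The reward entry of $\mathbf v_M$ equals its first scratch entry. The reward entry of every other $\mathbf v_j$ vanishes.

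These amount to $O(N^2)$ inequalities $\langle\mathbf w_j-\mathbf w_y,\mathbf g\rangle\le0$, where $j\ne y$, $\|\mathbf g\|_1\le3$, and $\mathbf g$ vanishes on the selector coordinates.

**Examples** For each such inequality, let $\mathbf q$ be the vector supported on the selector coordinates whose entries are the coefficients of $u,u^2,u^3,u^4$ in

$$-\frac{6N^4}{\beta}\,(u-j/N)^2(u-y/N)^2.$$

Add the two *constraint examples*

$$\big(R(\mathbf g+\mathbf q),\,y\big)\qquad\text{and}\qquad\big(R\mathbf q,\,j\big).\tag{5.3}$$

Then add copies of the *reward example* $((\tau/\beta)\mathbf e_{\rm reward},M)$ until the constraint examples form a fraction $1/N$ of all $n$ examples. The parameters are

$$\eta=\beta N^{-6},\qquad R=\frac{nN}{\beta\eta},$$

and an integer $\tau$ that exceeds $(1-\rho)\log N+\log(1/\delta)$ by an amount in $[0,2]$. All hidden states are bounded by $\mathrm{poly}(N,1/s_d)$.

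## 6 Conclusions and Future Work

For polynomial priors, the Ky Fan relaxation followed by shrinking attains the best worst-case perplexity exponent available in polynomial time, unless P = NP. The lower bounds apply to every efficient method that enforces the prior, including gradient methods on an SVD parameterization. They do not predict behavior on natural corpora, and they do not restrict learners that drop the spectral constraint.

Two questions remain open. The first is whether rows (c) and (d) hold under P $\ne$ NP alone. The second is where the threshold for the exponential prior lies when hidden states are polynomially bounded.

# Appendix

## A Proof of Theorem 4.1

The sum of the $k$ largest singular values is a norm, so $\mathcal K$ is convex. It contains $\mathcal P$. Every $\mathbf W\in\mathcal K$ satisfies

$$\sigma_k(\mathbf W)\le\frac1k\sum_{j\le k}s_j\le\Lambda_ds_k,$$

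so $\theta\mathcal K\subseteq C\mathcal P$. If $\mathbf W_0$ minimizes $L_S$ over $\mathcal K$, then convexity gives

$$L_S(\theta\mathbf W_0)\le\theta L_S(\mathbf W_0)+(1-\theta)L_S(\mathbf 0)\le\theta L^*+(1-\theta)\log N.$$

The set $\mathcal K$ lies between the Frobenius balls of radii $s_d$ and $\sqrt d$ about the origin, and $\log(1/s_d)$ is polynomial in $d$. Singular values and $L_S$ can be evaluated to polynomially many bits in polynomial time. The ellipsoid method therefore finds a nearly feasible, nearly optimal point, in time polynomial in the input size and the logarithm of the inverse error (Grötschel et al., 1988, Section 4.3).

Since $\mathcal K$ contains a ball about the origin, multiplying this point by a rational slightly below $\theta$ puts it exactly in $C\mathcal P$. The loss is $2\max_i\|\mathbf h_i\|_2$-Lipschitz, so polynomially many bits keep the total error below $\varepsilon$. $\square$

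The bounds on $\Lambda_d$ in Table 1 follow by comparing $\sum_{j\le k}j^{-\gamma}$ with an integral, and from $\Lambda_d\le s_1/s_d$ in row (e).

## B Proof of Proposition 5.1

**Preliminaries** We use three published results.

*Label Cover* (Arora et al., 1998; Raz, 1998). For each constant $\epsilon_0>0$, a polynomial-time reduction maps $\varphi$ to a bipartite graph with label sets of constant size and a map $f_{uv}:\Omega_u\to\Omega_v$ on each edge. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\epsilon_0$ of the edges.

*Lossless expanders* (Guruswami et al., 2009, Theorem 1.3 with $\alpha=1$). For a finite set $X$, an integer $K\le|X|$ and $\zeta>0$, there are explicit maps $F_\kappa:X\to Y$, $\kappa\in[D]$, with $D=O((\log|X|\log K/\zeta)^2)$ and $|Y|\le D^2K^2$. They satisfy $|\bigcup_\kappa F_\kappa(A)|\ge(1-\zeta)D|A|$ whenever $|A|\le K$. In particular,

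$$\mathbb E_\kappa|F_\kappa(A)|\ge(1-\zeta)|A|\qquad\text{for }|A|\le K.\tag{B.1}$$

*Strong extractors* (Raz et al., 2002). For constant $\epsilon_1>0$ and integers $q\ge g\ge g_0(\epsilon_1)$, there is an explicit family of $2^{O(\log^3q)}$ maps $E:\{0,1\}^q\to\{0,1\}^{\lfloor g/2\rfloor}$ with the following property. If every atom of $\mu$ is at most $2^{-g}$, then the average of $\mathrm{TV}(E_*\mu,\mathrm{Unif})$ over the family is at most $\epsilon_1$. Discarding output bits preserves this property.

Put $\zeta=m^{-3}$, and let $\mathrm{top}_G(\mu)$ be the total mass of the $G$ largest atoms of $\mu$. We first build systems with an integral solution when $\varphi$ is satisfiable. When it is not, their approximate solutions will satisfy

$$\mathbb E_j\,\mathrm{top}_G(\mu^{(j)})\le\delta^2/6.\tag{B.2}$$

Section B.3 then converts (B.2) into (5.1).

### B.1 Constant $G$

Take the label sets of a Label Cover instance as blocks and its edges as constraints. List the left endpoint of every edge as an output. A satisfying labeling is an integral solution.

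Suppose $\varphi$ is unsatisfiable. Given an approximate solution, label all vertices independently from their distributions. The edge $uv$ is satisfied with probability

$$\langle(f_{uv})_*\mu_u,\mu_v\rangle\ge\|(f_{uv})_*\mu_u\|_2^2-\zeta\ge\|\mu_u\|_2^2-\zeta.$$

Hence $\mathbb E_j\|\mu^{(j)}\|_2^2\le\epsilon_0+\zeta$. By Cauchy–Schwarz, the left side of (B.2) is at most $\sqrt{G(\epsilon_0+\zeta)}$. For any constant $G$, a small constant $\epsilon_0$ gives (B.2).

### B.2 Large $G$

For part (ii), $G$ must exceed a large power of the number of outputs. We obtain this by hashing the assignment along a binary tree. The next lemma shows that on any short list of hash values, the hash can be inverted with little error.

**Lemma B.1.** Suppose (B.1) holds and $G\le\zeta K$. For each distribution $\mu$ on $X$ there are decoders $g_\kappa:Y\to X$ such that

$$\mathrm{err}_\kappa(\mu):=\max_{T\subseteq Y,\ |T|\le G}\mu\{x:F_\kappa(x)\in T,\ g_\kappa(F_\kappa(x))\ne x\}$$

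satisfies $\mathbb E_\kappa\mathrm{err}_\kappa(\mu)\le2\zeta$.

*Proof.* Order $X$ by decreasing mass. Let $g_\kappa$ return the first preimage in this order, or anything if there is none. With these decoders fixed, $\mathrm{err}_\kappa$ is convex in the distribution. Since $\mu$ is a mixture of uniform distributions on initial segments $A$, it suffices to treat one such segment.

If $|A|\le K$, exactly $|F_\kappa(A)|$ elements of $A$ are decoded correctly. By (B.1), the mean error is at most $\zeta$.

If $|A|>K$, the uniform distribution on $A$ is a mixture of uniform distributions on $K$-element subsets $A'$. At most $K-|F_\kappa(A')|+G$ elements of $A'$ map into any set of size at most $G$. By (B.1), the mean error is at most $\zeta+G/K\le2\zeta$. $\square$

**Construction** Write $m=2^\Delta$, and set

$$K=2^{\lceil27/\delta\rceil\Delta^2},\qquad Q=K^3,\qquad G=\zeta K.$$

Apply the expander theorem with $X=[Q]^2$. For large $m$ we have $D\le m^7$ and $D^2K^2\le Q$, so we may take $Y=[Q]$.

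Place the variables of $\varphi$ at the leaves of a complete binary tree with root $o$. Identify the two truth values with two elements of $[Q]$. An assignment and a seed sequence $\boldsymbol\kappa\in[D]^\Delta$ determine a value $z_v$ at every node. A leaf holds the value of its variable. An internal node $v$ of height $l$ holds $z_v=F_{\kappa_l}(\bar z_v)$, where $\bar z_v$ is the pair of values at its children. The pair $\bar z_v$ depends on the seeds only through $\kappa_1,\dots,\kappa_{l-1}$.

For each internal node $v$ of height $l$ and each prefix $(\kappa_1,\dots,\kappa_{l-1})$, create a *shared block* $[Q]^2$ for $\bar z_v$. For each full sequence $\boldsymbol\kappa$, create the following blocks:

- a *gate block* $[Q]^3$ for $(z_o,\bar z_v)$, for each internal node $v$;
- a *node block* $[Q]^2$ for $(z_o,z_v)$, for each node $v$;
- a *clause block* for each clause, whose elements are a value $z_o$ together with a satisfying assignment of that clause's variables;
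- one output block $[Q]$ for $z_o$.

The constraints are the following maps.

- The gate block of $v$ maps to the shared block of $v$ by dropping $z_o$.
- It maps to the node block of $v$ by applying $F_{\kappa_l}$, and to the node block of each child by projection.
- The output block maps to the node block of $o$ by $z\mapsto(z,z)$.
- A clause block projects to the output block and to the node blocks of its variables.

The system has size $m^{O(\log m)}$ and $D^\Delta\le2^{7\Delta^2}$ outputs. A satisfying assignment gives an integral solution.

**Soundness** Suppose $\varphi$ is unsatisfiable, and fix an approximate solution. Apply Lemma B.1 to the distribution on each shared block.

Fix $\boldsymbol\kappa$, and let $T$ consist of the $G$ heaviest values in its output block. Define maps $\psi_v:[Q]\to[Q]$ from the root downward. Let $\psi_o$ be the identity. For $v$ of height $l$, let the pair of maps at its children be $g_{\kappa_l}\circ\psi_v$, using the decoder of the shared block of $v$. Let $\pi_v$ be the probability, in the node block of $v$, that $z_o\in T$ and $z_v\ne\psi_v(z_o)$. Then $\pi_o\le\zeta$.

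Let $v'$ be a child of $v$. In the gate block of $v$, the event $\{z_o\in T,\ z_{v'}\ne\psi_{v'}(z_o)\}$ is contained in

$$\{z_o\in T,\ F_{\kappa_l}(\bar z_v)\ne\psi_v(z_o)\}\ \cup\ \{F_{\kappa_l}(\bar z_v)\in\psi_v(T),\ g_{\kappa_l}(F_{\kappa_l}(\bar z_v))\ne\bar z_v\}.$$

We have $|\psi_v(T)|\le G$, and moving each of the three events across a constraint costs at most $\zeta$. Therefore

$$\pi_{v'}\le\pi_v+\mathrm{err}_{\kappa_l}(\mu)+3\zeta,$$

where $\mu$ is the distribution on the shared block of $v$. This distribution does not depend on $\kappa_l$, so Lemma B.1 bounds the mean of the middle term by $2\zeta$. Every leaf $v$ thus satisfies $\mathbb E_{\boldsymbol\kappa}\pi_v\le\zeta+5\Delta\zeta\le6\Delta\zeta$.

For a clause $c$, let $T_c$ contain those $z\in T$ whose decoded values $(\psi_v(z))_{v\in c}$ are not a satisfying assignment of $c$. Since $\varphi$ is unsatisfiable, the sets $T_c$ cover $T$. In the clause block of $c$, the event $z_o\in T_c$ forces some variable of $c$ to differ from its decoded value. The output mass of $T_c$ is therefore at most $\zeta+\sum_{v\in c}(\pi_v+\zeta)$. Summing over clauses and averaging over $\boldsymbol\kappa$ gives

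$$\mathbb E_j\,\mathrm{top}_G(\mu^{(j)})\le m(4+18\Delta)\zeta=O(m^{-2}\log m).$$

This proves (B.2).

### B.3 Extraction

Identify each output block with a subset of $\{0,1\}^q$, where $2^q\ge G$ and $G$ is a power of two. Apply the extractor theorem with $2^g=G$ and $\epsilon_1=\delta^2/6$. For each old output and each extractor map $E$, add a block $\mathbb Z_B$ and the constraint $E$ from the old output to it. List each new block $m$ times as an output. Integral solutions extend to the new system.

Replacing the $G$ largest atoms of a distribution $\mu$ by their average moves it by at most $\mathrm{top}_G(\mu)$ in total variation. Afterward, every atom is at most $1/G$. By (B.2), the left side of (5.1) is thus at most $\delta^2/6+\epsilon_1+\zeta\le\delta^2/2$.

For part (i), use Section B.1 with a sufficiently large constant $G\ge B^2$.

For part (ii), use Section B.2 with $B=2^{\lfloor g/2\rfloor}\ge2^{9\Delta^2/\delta}$. Here $q=O(\Delta^2)$, so for large $m$ the extractor family has at most $m$ members. Hence $p\le m^22^{7\Delta^2}\le2^{9\Delta^2}\le B^\delta$. $\square$

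## C Proof of Theorem 4.2

We use the dataset of Section 5 with $\delta\le\varepsilon/4$. Implicit constants may depend on $\delta$, $\rho$ and the prior.

**Lemma C.1.** Let $\mathbf x$ be given by (5.2). If all $\mu^{(j)}$ are point masses, the $k$-th largest entry of $\mathbf x$ is at most $(1-\delta)s_k$. If (5.1) holds, at least $(1-\delta)r$ entries are at least $(1-\delta)\bar a$.

*Proof.* In the first case, $\mathbf x$ consists of $p$ copies of each $a_b$. The claim follows because $a_b\le(1-\delta)s_k$ for $(b-1)p<k\le bp$.

In the second case, the triangle inequality gives

$$\sum_u|x_{j,u}-\bar a|\le2B\bar a\,\mathrm{TV}(\mu^{(j)},\mathrm{Unif}(\mathbb Z_B)).$$

The mean of $|x_{j,u}-\bar a|$ is therefore at most $\delta^2\bar a$, and Markov's inequality applies. $\square$

**Satisfiable formulas** Let $\mathbf W$ be the intended embedding of an integral solution. The singular values of its main part are the entries of $\mathbf x$. Its other eight columns have Frobenius norm at most $\beta\sqrt{8N}\le\delta s_d$. Lemma C.1 and Weyl's inequality give $\sigma_k(\mathbf W)\le s_k$, so $\mathbf W\in\mathcal P$.

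Consider a pair of examples (5.3). The score $\langle\mathbf w_i,\mathbf q\rangle$ is the same for $i=j$ and $i=y$, and it is smaller by at least $6$ for every other word. Also, $|\langle\mathbf w_i,\mathbf g\rangle|\le3$ and $\langle\mathbf w_j-\mathbf w_y,\mathbf g\rangle\le0$. In both examples the label therefore has a maximal logit, so the loss is at most $\log N$.

On the reward example, word $M$ has logit $\tau$ and every other word has logit zero. Hence

$$L_S(\mathbf W)\le\frac{\log N}{N}+\log(1+Ne^{-\tau})\le\delta+\log(1+\delta N^\rho)\le\rho\log N+2\delta.$$

**Unsatisfiable formulas** Let $\mathbf W\in C\mathcal P$. We may assume $L_S(\mathbf W)\le\log N$, since otherwise (4.2) holds.

*Step 1: the conditions hold approximately.* The loss on an example $(\mathbf h,y)$ is nonnegative and is at least $\langle\mathbf w_j-\mathbf w_y,\mathbf h\rangle$ for every $j$. When we add these bounds for the two examples in (5.3), the terms in $\mathbf q$ cancel. This gives

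$$R\,\langle\mathbf w_j-\mathbf w_y,\mathbf g\rangle\le n\log N.$$

Every inequality in Conditions 1–4 therefore holds up to an error of $\beta\eta$.

Define $\xi_i$ as the first scratch entry of $\mathbf v_i$ divided by $\beta$, and put $t=\xi_M$. By Conditions 1 and 2, $\xi_i\ge-\eta$ and each short equation holds up to $7\eta$. Each original equation then holds up to $7N\eta$.

*Step 2: the prior limits $t$.* Suppose $t\ge\delta$. Read the vectors $\mu_i$ from $\boldsymbol\xi$, discard their negative entries, and normalize them to distributions $\hat\mu_i$. Each block has at most $N$ elements, so $\|\hat\mu_i-\mu_i/t\|_1=O(N\eta)$. The $\hat\mu_i$ violate each constraint by $O(N^2\eta)\le m^{-3}$ in total variation. They are thus an approximate solution and satisfy (5.1).

Let $\hat{\mathbf x}$ be the vector that (5.2) assigns to these distributions. Consider the $r\times r$ matrix of main entries of $\mathbf v_1,\dots,\mathbf v_r$. By Condition 3, it differs from $t\,\mathrm{diag}(\hat{\mathbf x})$ by $O(tN\eta)$ in spectral norm. This error is at most $\delta t\bar a$, because $\bar a\ge s_d/2$ and $\eta\le s_dN^{-7}$. By Lemma C.1, the matrix has at least $(1-\delta)r$ singular values of size at least $(1-2\delta)t\bar a$.

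It is a submatrix of $\mathbf W-\mathbf 1\mathbf w_0^\top$, and $\sigma_k(\mathbf W)\ge\sigma_{k+1}(\mathbf W-\mathbf 1\mathbf w_0^\top)$ for every $k$. With $k_*=\lceil(1-2\delta)r\rceil$, we obtain

$$Cs_{k_*}\ge\sigma_{k_*}(\mathbf W)\ge(1-2\delta)t\bar a.$$

Including the case $t<\delta$, we conclude that

$$t\le\delta+\frac C\lambda,\qquad\text{where }\lambda=\frac{(1-2\delta)\bar a}{s_{k_*}}.\tag{C.1}$$

*Step 3: a small $t$ forces a large loss.* Measure the logits of the reward example relative to word $0$. By Condition 4, word $M$ has logit at most $\tau(t+\eta)$, and every other word has logit at least $-\tau\eta$. Hence

$$L_S(\mathbf W)\ge(1-1/N)\big(\log(N-1)-\tau(t+2\eta)\big).$$

If $(1-\rho)C/\lambda\le1$, then (C.1) and $\tau=(1-\rho)\log N+O(1)$ give, for large $N$,

$$L_S(\mathbf W)\ge\Big(1-(1-\rho)\frac C\lambda-2\delta\Big)\log N.$$

Otherwise this inequality is trivial, since its right side is negative. It remains to arrange that $\lambda\ge\lambda_d$.

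*Step 4: the value of $\lambda$.* For the polynomial prior, we have $s_{k_*}\le((1-2\delta)pB)^{-\gamma}$ and $\bar a\ge(1-2\delta)B^{-1}\sum_{b\le B}(bp)^{-\gamma}$. Thus

$$\lambda\ge(1-2\delta)^{2+\gamma}\,B^{\gamma-1}\sum_{b=1}^Bb^{-\gamma}.\tag{C.2}$$

As $B\to\infty$, the quantity $B^{\gamma-1}\sum_{b\le B}b^{-\gamma}$ tends to $1/(1-\gamma)$ if $\gamma<1$, and to infinity otherwise. Proposition 5.1(i), with small $\delta$ and a large constant $B$, gives rows (a) and (b).

Under Proposition 5.1(ii), we have $d=pB+8\le B^{1+2\delta}$. Then (C.2) yields

$$\lambda\ge\frac{(1-2\delta)^3}{1+2\delta}\log d\quad(\gamma=1),\qquad\lambda\ge(1-2\delta)^{2+\gamma}d^{(\gamma-1)/(1+2\delta)}\quad(\gamma>1).$$

For small $\delta$ and large $m$, these give rows (c) and (d).

For the exponential prior, use Proposition 5.1(i) and the bound $\bar a\ge(1-2\delta)s_p/B$. Since $p=r/B$,

$$\log\lambda\ge c_2r^\gamma\big((1-2\delta)^\gamma-B^{-\gamma}\big)-\log B-O(1).$$

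Small $\delta$, a large constant $B$ and large $m$ give row (e). $\square$

## D Proof of Corollary 4.3

For $\gamma<1$ and $C=1$, Theorem 4.1 has $\theta\ge1-\gamma$. Since $L^*\le\log N$, the right side of (4.1) is at most $(1-\gamma)L^*+\gamma\log N+\varepsilon$. Exponentiating gives the upper bound, after decreasing $\varepsilon$. The hardness statements follow from rows (a), (b) and (e) of Theorem 4.2 with $C=1$ and $\rho=0$, again after decreasing $\varepsilon$.

For the last claim, let $H\le\mathrm{poly}(N)$ be an integer bound on $\|\mathbf h_i\|_\infty$. Let $\mathbf J:\mathbb R^d\to\mathbb R^{dH^2}$ repeat each coordinate $H^2$ times and divide it by $H$. Then $\mathbf J^\top\mathbf J=\mathbf I$ and $\|\mathbf J\mathbf h_i\|_\infty\le1$. Replace each $\mathbf h_i$ by $\mathbf J\mathbf h_i$. The maps $\mathbf W\mapsto\mathbf W\mathbf J^\top$ and $\mathbf W'\mapsto\mathbf W'\mathbf J$ between the two instances preserve all logits and increase no singular value. Hence OPT is unchanged. $\square$
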